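# How Far Balas's Separation Lemma Extends: A Local Classification for Analytic, Rational and Polynomial Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas's duality theory for nonlinear programs with variables in arbitrary sets rests on the identity $\inf_s\sup_{r,t}f=\sup_r\inf_s\sup_t f$, which he derives when $f$ is additively separable with respect to $r$ or $s$. We determine the real analytic functions for which the identity holds for all choices of sets inside some open box. Every other analytic function violates it in every box, on sets of at most two points.

For a rational function of two blocks $r,s$ there are exactly three possibilities: $r$ enters through one scalar function, $s$ enters through one scalar function, or the value depends only on the line joining two points $a(r)$, $b(s)$ of the projective plane. Polynomials always fall under the first two. For polynomials whose leading form, restricted to each block, is nonzero and not a constant times a proper power, Balas's hypothesis is necessary.

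## 1. Introduction

Balas [1] extended the symmetric duality of Dantzig, Eisenberg and Cottle [2] to programs in which some variables range over arbitrary sets. His tool is a Separation Lemma, which asserts that

$$\inf_{s\in\Omega_s}\ \sup_{r\in\Omega_r,\ t\in\Omega_t} f(r,s,t)=\sup_{r\in\Omega_r}\ \inf_{s\in\Omega_s}\ \sup_{t\in\Omega_t} f(r,s,t) \tag{1}$$

if $f$ is separable with respect to $r$ or $s$, that is, if $f=f_1(r)+f_2(s,t)$ or $f=f_1(s)+f_2(r,t)$. Later versions of the theory, such as [3], [4], [5], weaken the convexity assumptions but retain additive or multiplicative separability.

We ask which functions can replace the separable ones if the sets are to remain arbitrary. For a finite matrix, Shapley [6] showed that all submatrices have saddle points as soon as the $2\times2$ submatrices do. Gurvich and Libkin [7] studied such matrices further. This gives a combinatorial test, but does not say which polynomials or rational functions pass it.

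Section 2 gives a necessary and sufficient condition for an analytic function to satisfy (1) for all sets inside some box. Section 3, which contains the main result, finds all rational and polynomial functions of two blocks that meet this condition. Section 4 derives converses of the Separation Lemma and applies the classification to Balas's programs. The sets consist of real points throughout, except in Section 4.2, where we also discuss integer points.

## 2. Interchange of Minimum and Maximum under Arbitrary Constraints

Let $r\in\mathbb R^n$, $s\in\mathbb R^m$, $t\in\mathbb R^l$. In Balas's programs we write $r,s$ for the arbitrarily constrained variables (his $x^1,u^1$) and $x,u$ for the continuous ones (his $x^2,u^2$). For a differentiable kernel $K(r,x,s,u)$, concave in $x$ and convex in $u$, the programs are

$$z=\inf_{s\in\Omega_s}\ \sup_{r\in\Omega_r;\ x,u\ge0}\{K-u\nabla_uK\mid \nabla_uK\ge0\},\tag{P}$$

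$$w=\sup_{r\in\Omega_r}\ \inf_{s\in\Omega_s;\ x,u\ge0}\{K-x\nabla_xK\mid \nabla_xK\le0\}.\tag{D}$$

Whenever we speak of P and D, we assume that for each $(r,s)$ under consideration $K$ has a saddle point $(\bar x,\bar u)$ on $x,u\ge0$. Denote its value by $V(r,s)$. The saddle point is feasible for both programs and gives both objectives the value $V$. Suppressing $r$ and $s$, any feasible point of P satisfies

$$K-u\nabla_uK\le K+(\bar u-u)\nabla_uK\le K(x,\bar u)\le V,$$

and symmetrically for D. Hence

$$z=\inf_{s\in\Omega_s}\sup_{r\in\Omega_r}V(r,s),\qquad w=\sup_{r\in\Omega_r}\inf_{s\in\Omega_s}V(r,s).\tag{2}$$

Thus $z=w$ is the case of (1) in which $f=V$ does not depend on $t$.

A *box* $\Delta=\Delta_r\times\Delta_s\times\Delta_t$ is a product of nonempty bounded open intervals.

**Definition 1.** A function $f$ is *universal* on $\Delta$ if (1) holds for all nonempty $\Omega_r\subset\Delta_r$, $\Omega_s\subset\Delta_s$, $\Omega_t\subset\Delta_t$. It is *locally universal* if it is universal on some box in its domain.

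**Definition 2.** A function $f$ is *flat in $(r,s)$* if the bordered matrix

$$\begin{pmatrix}0&\nabla_sf\\ \nabla_rf&\nabla_{rs}f\end{pmatrix}$$

has rank at most 2 everywhere. Flatness in $(r,t)$ and in $(s,t)$ is defined in the same way.

At a point where both gradients are nonzero, choose bases in which each is the first unit vector. This shows that the rank is at most 2 there if and only if

$$\xi\,\nabla_{rs}f\,\eta=0\quad\text{whenever}\quad \xi\nabla_rf=0,\ \ \eta\nabla_sf=0.\tag{3}$$

A *cross* of a function $V(r,s)$ consists of points $r,\tilde r,s,\tilde s$ and a level $\tau$ with

$$V(r,s)>\tau,\quad V(\tilde r,\tilde s)>\tau,\quad V(r,\tilde s)<\tau,\quad V(\tilde r,s)<\tau.\tag{4}$$

The first lemma is a form of Shapley's theorem [6].

**Lemma 1 (Crosses).** Let $f$ be continuous on the closure of $\Delta$. Suppose that for every finite nonempty $T\subset\Delta_t$ the function $\max_{t\in T}f$ has no cross in $\Delta_r\times\Delta_s$. Then $f$ is universal on $\Delta$.

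*Proof.* By uniform continuity it suffices to treat finite sets. Put $V=\max_{t\in\Omega_t}f$. The left side of (1) is never smaller than the right. If it is larger, choose $\tau$ strictly between them and different from all values of $V$ on $\Omega_r\times\Omega_s$.

Take $r\in\Omega_r$ for which the number of $s\in\Omega_s$ with $V(r,s)>\tau$ is largest. There is an $\tilde s\in\Omega_s$ with $V(r,\tilde s)<\tau$, and then an $\tilde r\in\Omega_r$ with $V(\tilde r,\tilde s)>\tau$. By the choice of $r$, some $s$ satisfies $V(r,s)>\tau>V(\tilde r,s)$. This is a cross. ∎

**Remark.** If $V-\tau$ has the same sign as $A(r)-B(s)$, there is no cross at level $\tau$. Indeed, (4) would give $A(r)>B(s)>A(\tilde r)>B(\tilde s)>A(r)$.

**Lemma 2 (Separation on each level).** Let $f$ be analytic and flat in $(r,s)$ near the origin, with $\partial f/\partial r_1>0$ and $\partial f/\partial s_1>0$ there. Then there are analytic functions $A,B$, with $\partial A/\partial r_1>0$, such that

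$$\operatorname{sign}(f-\tau)=\operatorname{sign}\big(A(r,t,\tau)-B(s,t,\tau)\big)\tag{5}$$

for all $(r,s,t,\tau)$ near $(0,0,0,f(0))$.

*Proof.* Write $r=(r_1,r')$, $s=(s_1,s')$, and denote partial derivatives by subscripts. By the implicit function theorem, $f-\tau$ has the sign of $r_1-\rho(r',s,t,\tau)$ for an analytic $\rho$. We have $\rho_{s_1}<0$ and

$$\rho_{s_j}/\rho_{s_1}=f_{s_j}/f_{s_1},$$

where the right side is evaluated at $r=(\rho,r')$. For $i\ge2$, the derivative of this ratio with respect to $r_i$ is $\xi\nabla_{rs}f\,\eta/f_{s_1}$, with

$$\xi=e_i+\rho_{r_i}e_1,\qquad \eta=e_j-(f_{s_j}/f_{s_1})e_1.$$

It vanishes by (3).

Put $B(s,t,\tau)=\rho(0,s,t,\tau)$. We have shown that $\nabla_s\rho$ is a positive multiple of $\nabla_sB$. Using $(B,s')$ as local coordinates in place of $s$, we obtain $\rho=H(r',B,t,\tau)$ with $H_B>0$. Define $A$ by $r_1=H(r',A,t,\tau)$. Then $A_{r_1}>0$, and (5) holds. ∎

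**Theorem 1.** Let $f(r,s,t)$ be real analytic on a nonempty connected open set $G$. The following statements are equivalent.

I. *Two-Point Sets:* In some box contained in $G$, (1) holds whenever each of the three sets has one or two points.

II. *Flatness:* $f$ is flat in $(r,s)$, and is also flat in at least one of $(r,t)$ and $(s,t)$.

III. *Arbitrary Sets:* The boxes on which $f$ is universal cover a dense subset of $G$.

We first compare this with the Separation Lemma. On a box, Balas's hypothesis says that $\nabla_{rs}f$ vanishes, together with one of $\nabla_{rt}f$ and $\nabla_{st}f$. Statement II has the same pattern, but requires these bilinear forms to vanish only on vectors orthogonal to the corresponding gradients. By statement I, no weaker requirement will do.

*Proof of the Theorem.* Clearly III implies I.

**I implies II.** Suppose first that $f$ is not flat in $(r,s)$. By analyticity, every box contains a point at which $\nabla_rf$ and $\nabla_sf$ are nonzero and (3) fails, say with $\beta=\xi\nabla_{rs}f\,\eta\neq0$. For $i,j\in\{-1,1\}$,

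$$f(r+i\varepsilon\xi,\ s+j\varepsilon\eta,\ t)=c(\varepsilon)+ij\beta\varepsilon^2+O(\varepsilon^3),$$

where $c(\varepsilon)$ does not depend on $i,j$. On the sets $\{r\pm\varepsilon\xi\}$, $\{s\pm\varepsilon\eta\}$, $\{t\}$, the two sides of (1) therefore differ by $2|\beta|\varepsilon^2+O(\varepsilon^3)$. So I fails.

Suppose next that $f$ is flat in neither $(r,t)$ nor $(s,t)$. Every box contains a point $(r,s,t)$ at which all three gradients are nonzero and both of these bordered matrices have rank at least 3. Among the vectors $\theta$ orthogonal to $\nabla_tf$, those for which $\nabla_{rt}f\,\theta$ is a multiple of $\nabla_rf$ form a proper subspace. So do those for which $\nabla_{st}f\,\theta$ is a multiple of $\nabla_sf$. Choose $\theta$ outside both subspaces.

Let $\tau=f(r,s,t)$. Move from $t$ to a nearby point $\tilde t$ along a curve with initial tangent $\theta$ in the hypersurface $f(r,s,\cdot)=\tau$. By the choice of $\theta$, the values of $\nabla_rf$ at $t$ and $\tilde t$ are linearly independent, and so are the values of $\nabla_sf$. Hence there are $\xi,\eta$ such that $\xi\nabla_rf$ and $\eta\nabla_sf$ both equal $1$ at $t$ and both equal $-1$ at $\tilde t$. For $\varepsilon>0$,

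$$\max_{\{t,\tilde t\}}f(r+i\varepsilon\xi,\ s+j\varepsilon\eta,\ \cdot\,)=\tau+|i+j|\,\varepsilon+O(\varepsilon^2).$$

The two sides of (1) now differ by $2\varepsilon+O(\varepsilon^2)$, and again I fails.

**II implies III.** If $\nabla_rf$ or $\nabla_sf$ vanishes identically, (1) is trivial on every box. Otherwise consider a point at which each gradient that is not identically zero is nonzero. Such points are dense. After translating, permuting coordinates within blocks and changing signs, the point is the origin and each nonzero gradient has a positive first component.

If $\nabla_tf\equiv0$, Lemmas 1 and 2 and the Remark show that $f$ is universal on a box about the origin.

In the remaining case we exclude crosses of $V=\max_{t\in T}f$ for every finite $T$. Condition (4) is symmetric in the two blocks, so we may assume that $f$ is flat in $(r,t)$. Apply Lemma 2 to both flat pairs. We obtain a cube $(-\delta,\delta)^{n+m+l}$ and an open interval $J\ni f(0)$ such that, on the cube and for $\tau\in J$, we have $\partial f/\partial s_1>0$, equation (5), and

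$$\operatorname{sign}(f-\tau)=\operatorname{sign}\big(A^*(r,s,\tau)-B^*(t,s,\tau)\big).\tag{6}$$

Choose a box $\Delta\ni0$ with closure in the cube, so small that $f(\Delta)\subset J$ and

$$f\big(r,(-\delta/2,s'),t\big)<\inf_\Delta f\le\sup_\Delta f<f\big(r,(\delta/2,s'),t\big)\qquad\text{for all }(r,s,t)\in\Delta.$$

Let $T\subset\Delta_t$ be finite and nonempty, and suppose that $V$ has a cross (4) in $\Delta_r\times\Delta_s$. The function $V$ is continuous and strictly increasing in $s_1$. For $y$ on the segment from $s'$ to $\tilde s'$, the equations

$$V\big(r,(\sigma(y),y)\big)=\tau=V\big(\tilde r,(\tilde\sigma(y),y)\big)$$

therefore define continuous functions $\sigma,\tilde\sigma$ with values in $(-\delta/2,\delta/2)$. By (4), $\sigma(s')<\tilde\sigma(s')$ and $\sigma(\tilde s')>\tilde\sigma(\tilde s')$. For $m=1$ this is already a contradiction. For $m>1$, the set $Z=\{y:\sigma(y)=\tilde\sigma(y)\}$ is a nonempty, closed, proper subset of the segment. We show that it is also open in the segment, which is impossible.

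Let $y\in Z$ and $s^*=(\sigma(y),y)$. By (6),

$$A^*(r,s^*,\tau)\le B^*(t,s^*,\tau)\qquad\text{for all }t\in T,$$

with equality exactly when $f(r,s^*,t)=\tau$, and equality occurs. So the set $T^*=\{t\in T:f(r,s^*,t)=\tau\}$ is the set of minimizers of $B^*(\cdot,s^*,\tau)$ on $T$. In particular, the same set is obtained with $\tilde r$ in place of $r$.

For $t\in T^*$, equation (5) gives

$$A(r,t,\tau)=B(s^*,t,\tau)=A(\tilde r,t,\tau).$$

Hence $f(r,\cdot,t)-\tau$ and $f(\tilde r,\cdot,t)-\tau$ have the same sign throughout the cube. For $t\in T\setminus T^*$, both are negative near $s^*$. It follows that $V(r,\cdot)-\tau$ and $V(\tilde r,\cdot)-\tau$ have the same sign near $s^*$, so $Z$ is open.

Thus there is no cross, and $f$ is universal on $\Delta$ by Lemma 1. ∎

## 3. Rational and Polynomial Objective Functions

We now find all flat rational functions. For a nonzero vector $a$, let $[a]$ be the corresponding point of projective space. A polynomial map $a$ into $\mathbb R^3$ is *dominant* if the differential of $[a]$ has rank 2 at some point. The vector product $a\times b$ gives the coordinates of the line through $[a]$ and $[b]$ in the projective plane. "General" means outside a proper algebraic subset.

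**Theorem 2.** A real rational function $V(r,s)$ is locally universal if and only if it has one of the following forms.

A. $V=F(a(r),s)$, where $a$ and $F$ are scalar real rational functions.

B. $V=F(r,b(s))$, where $b$ and $F$ are scalar real rational functions.

C. $V=\Phi\big(a(r)\times b(s)\big)$, where $a,b$ are dominant polynomial maps into $\mathbb R^3$, and $\Phi$ is a nonconstant real rational function, homogeneous of degree zero.

A function of form C is not of form A or B, and is not a polynomial. A polynomial is locally universal if and only if it has form A or B with polynomial $F$ and polynomial $a$ or $b$.

Additively and multiplicatively separable rational functions have both form A and form B. These two forms express weak separability in the sense of Leontief [8]. In form C neither block can be replaced by a single number, yet min-max equals max-min on arbitrary subsets of a small box about a general point.

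The proof uses the Jacobian criterion for algebraic dependence and three standard facts. Here $k$ is a field of characteristic zero and $y=(y_1,\dots,y_n)$.

1. (Gordan and E. Noether; [9], Section 1.2.) A field between $k$ and $k(y)$ of transcendence degree one over $k$ has the form $k(h)$. If it contains a nonconstant polynomial, $h$ can be chosen to be a polynomial.
2. ([10], Chapters 9 and 10.) If $h=p/q$ is nonconstant and in lowest terms, and $k(h)$ is algebraically closed in $k(y)$, then $p-\mu q$ is absolutely irreducible over $k(\mu)$, where $\mu$ is an indeterminate. By the Bertini–Noether theorem, absolute irreducibility persists under general specialization of parameters.
3. (Bertini; [11], Theorem 3.3.1.) If $a$ is dominant, then $\{y\in\mathbb C^n: a(y)\ne0,\ \lambda\cdot a(y)=0\}$ is irreducible for general $\lambda\in\mathbb C^3$.

The next lemma is an algebraic version of Leontief's criterion.

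**Lemma 3.** Let $V$ be rational. Suppose that on some box $\nabla_rV\ne0$ and the line spanned by $\nabla_rV$ does not depend on $s$. Then $V$ has form A. If $V$ is a polynomial, $a$ and $F$ can be chosen to be polynomials.

*Proof.* Put $g=V(\cdot,s^0)$ for some $s^0$ in the box. By fact 1, the algebraic closure of $\mathbb R(g)$ in $\mathbb R(r)$ is a field $\mathbb R(a)$, with $a$ a polynomial if $g$ is one. Since $\nabla_rV$ is parallel to $\nabla g$, the function $V$ is algebraic over $\mathbb R(a,s)$. Adjoining indeterminates preserves relative algebraic closedness, so $V\in\mathbb R(a,s)$.

If $V$ is a polynomial, expand it in monomials in $s$. Each coefficient has gradient parallel to $\nabla g$, and so equals $\varphi(a)/\psi(a)$ for coprime polynomials $\varphi,\psi$ in one variable. The coefficient has no complex poles, and $a$ takes every complex value. Hence $\psi$ is constant. ∎

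*Proof of Theorem 2.* Flatness is a system of rational identities. So by Theorem 1, $V$ is locally universal if and only if it is flat in $(r,s)$.

**Necessity.** Let $V$ be flat. We may assume that it depends on both $r$ and $s$. Put $k=\mathbb R(s)$, and let $k(h)$ be the algebraic closure of $k(V)$ in $k(r)$. Then

$$V=\varphi(h,s),\qquad h=p(r,s)/q(r,s),$$

where $\varphi$ is rational and $p,q$ are real polynomials, coprime in $k[r]$.

Regard $\mathbf p(s)=p(\cdot,s)$ and $\mathbf q(s)=q(\cdot,s)$ as elements of a finite-dimensional space $W$ of real polynomials in $y\in\mathbb R^n$. Let $L(s)$ be their span, and put

$$\alpha(r,s)=\mathbf p(s)-h(r,s)\,\mathbf q(s).$$

We work in a small box $\Delta$ about a general point, on which:

- $q$, $\nabla_rV$ and $\nabla_sV$ are nonzero, and $\dim L(s)=2$;
- $\varphi$ is regular, and $\varphi(\cdot,s)$ is injective on the range of $h$;
- $\alpha(r,s)$ is irreducible (by fact 2, since $(r,s)\mapsto(h,s)$ is a submersion);
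- the maps $[\alpha]$ and $s\mapsto L(s)$ have constant rank;
- $V-\tau$ has the sign of $A(r,\tau)-B(s,\tau)$ for every $\tau\in V(\Delta)$, with $\nabla_rA\neq0$ (by Lemma 2).

Up to a scalar, $\alpha(r,s)$ is the only member of $L(s)$ that vanishes at $y=r$.

*Step 1: $[\alpha]$ depends on at most two parameters.* Put $\tau=V(r,s)$ and $\pi(r,s)=(\tau,A(r,\tau))$. The map $\pi$ is a submersion into $\mathbb R^2$, because $\nabla_sV\ne0$ and $\nabla_rA\ne0$. The zero set of $\alpha(r,s)$ in $\Delta_r$ is

$$\{y:V(y,s)=\tau\}=\{y:A(y,\tau)=A(r,\tau)\}.$$

This is a nonempty smooth hypersurface, determined by $\pi(r,s)$. Two irreducible polynomials with a common zero set of dimension $n-1$ are proportional. So $[\alpha]$ is constant on the fibres of $\pi$, and $\ker d\pi\subset\ker d[\alpha]$. Consequently

$$\operatorname{rank}d[\alpha]\le2,\qquad\text{and if the rank is 2, then }\ \ker d[\alpha]=\ker d\pi\subset\ker dV.\tag{7}$$

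*Step 2: the motion of $L(s)$.* Let $\dot p,\dot q:\mathbb R^m\to W/L(s)$ be the differentials of $\mathbf p,\mathbf q$, taken modulo $L(s)$. We have $d\alpha=d\mathbf p-h\,d\mathbf q-\mathbf q\,dh$. Since $\nabla_rh\ne0$, the image of $d[\alpha]$ in $W/\mathbb R\alpha$ contains $L(s)/\mathbb R\alpha$. Therefore

$$\operatorname{rank}d[\alpha]=1+\operatorname{rank}(\dot p-h\dot q).\tag{8}$$

For fixed $s$, the values of $h$ fill an interval. By (7) and (8), the $2\times2$ minors of $\dot p-\mu\dot q$ vanish for $\mu$ in that interval, hence identically. So every linear combination of $\dot p$ and $\dot q$ has rank at most one.

Let $e$ be the codimension of $\ker\dot p\cap\ker\dot q$ in $\mathbb R^m$. This is the rank of $s\mapsto L(s)$, and $e\le2$. If $e\ge1$, then $\dot p-\mu\dot q$ is nonzero for all but at most one $\mu$. In that case $d[\alpha]$ has rank 2, and the second part of (7) applies.

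*Step 3: the cases $e=0$ and $e=1$.* If $e=0$, then $L(s)$ is spanned by two fixed polynomials $a_1,a_2$. Thus $h\in\mathbb R(a_1/a_2,s)$, and $V$ has form A.

If $e=1$, take $\eta$ in the hyperplane $\ker\dot p\cap\ker\dot q$. The polynomial $d\alpha(0,\eta)$ lies in $L(s)$. It vanishes at $y=r$, since $\alpha(r,s)$ does so for every $s$. It is therefore a multiple of $\alpha$, and (7) gives $\eta\nabla_sV=0$. The hyperplane does not depend on $r$, so Lemma 3, with the blocks exchanged, gives form B.

*Step 4: the case $e=2$.* Here $\dot p$ and $\dot q$ have rank one and different kernels. Their difference has rank at most one, so they have the same image. After shrinking the box, there are an analytic $\mathbf g(s)\in W\setminus L(s)$ and pointwise independent 1-forms $\omega_1,\omega_2$ on $\Delta_s$ with

$$d\mathbf p\equiv\omega_1\mathbf g,\qquad d\mathbf q\equiv\omega_2\mathbf g\pmod{L(s)}.$$

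Let $N(s)$ be the span of $\mathbf p,\mathbf q,\mathbf g$. Write the first congruence as $d\mathbf p=\kappa_1\mathbf p+\kappa_2\mathbf q+\omega_1\mathbf g$ and take the exterior derivative. Every resulting term except $\omega_1\wedge d\mathbf g$ has values in $N(s)$. Treating the second congruence in the same way, we get

$$\omega_1\wedge d\mathbf g\equiv\omega_2\wedge d\mathbf g\equiv0\pmod{N(s)}.$$

A 1-form whose wedge product with each of two independent 1-forms vanishes is zero. Hence $d\mathbf g\equiv0$ modulo $N(s)$. The derivatives of all three spanning vectors lie in $N(s)$, so $N(s)=N$ is constant.

Choose a basis $a=(a_1,a_2,a_3)$ of $N$, and use it to identify $N$ with $\mathbb R^3$. Then $\mathbf p,\mathbf q$ are polynomial maps into $\mathbb R^3$, with $p=\mathbf p(s)\cdot a(r)$ and $q=\mathbf q(s)\cdot a(r)$. Setting $b=\mathbf p\times\mathbf q$, we obtain

$$a(r)\times b(s)=q\,\mathbf p-p\,\mathbf q=q\,\alpha.$$

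The map $b$ is dominant, because $[b(s)]$ represents $L(s)$ and $e=2$. The function $V$ depends on $r$ only through $[a(r)]$. So if $a$ is not dominant, Lemma 3 gives form A.

Suppose that $a$ is dominant. The complex fibre of $[a\times b]$ over a general $[\lambda]$ is a Zariski open subset of

$$\{r:a(r)\neq0,\ \lambda\cdot a(r)=0\}\times\{s:b(s)\neq0,\ \lambda\cdot b(s)=0\}.$$

It is irreducible by fact 3. By (7) and the Jacobian criterion, $V$ is algebraic over the field generated by the ratios of the components of $a\times b$. So $V$ takes finitely many values on a general fibre, and hence only one. In characteristic zero, a rational function that is constant on the general fibres of a dominant rational map is a rational function of that map. Thus $V=\Phi(a\times b)$. Finally, $\Phi$ is real, since it takes real values on an open set of real points. This is form C.

**Sufficiency.** Let $V$ have form A. At a general point, either $\nabla_rV\equiv0$, or $\xi\nabla_rV=0$ implies $\xi\nabla a=0$. In the latter case $\xi\nabla_rV=0$ for all $s$, and differentiation in $s$ gives (3). So $V$ is flat. Form B is symmetric.

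Let $V$ have form C. A nonconstant rational function on the projective plane is nonconstant on a general line. Applied in the dual plane, this says that $\Phi$ is nonconstant on the pencil of lines through a general point. Since $a$ and $b$ are dominant, both gradients of $V$ are therefore nonzero at a general $(r,s)$.

At such a point put $\lambda=a(r)\times b(s)$. Locally, $V$ is constant on the product of the smooth hypersurfaces $\lambda\cdot a=0$ and $\lambda\cdot b=0$. Their tangent spaces must be the orthogonal complements of $\nabla_rV$ and $\nabla_sV$. Differentiating once along each hypersurface gives (3), so $V$ is flat.

**The remaining assertions.** In form C, the hyperplane orthogonal to $\nabla_rV$ is the preimage under $d[a]$ of the direction from $[a(r)]$ to $[b(s)]$. It varies with $s$, so $V$ does not have form A. Symmetrically, it does not have form B.

Next take a general point $c$ of the complex projective plane. There are complex $r^0,s^0$ with $[a(r^0)]=[b(s^0)]=c$ and with $d[a]$ surjective at $r^0$. For each line $\ell$ through $c$ we can let $r\to r^0$ with $[a(r)]\in\ell\setminus\{c\}$. For general $\ell$ this gives $V(r,s^0)=\Phi(\ell)$, a value that varies with $\ell$. So $V$ has no continuous extension to $(r^0,s^0)$, and is not a polynomial.

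A locally universal polynomial therefore has form A or B. The polynomial representation is trivial if one block is absent, and otherwise follows from Lemma 3. ∎

**Remark.** Flatness in two blocks is a property of the functions obtained by fixing the third block. Theorems 1 and 2 together therefore also describe the locally universal rational functions $f(r,s,t)$. For example, let $r,s,t\in\mathbb R^2$ and

$$f=t_2-s_2-(t_1-s_1)\,\frac{r_2-s_2}{r_1-s_1},$$

the height of $t$ above the line through $r$ and $s$. It has form C for fixed $t$, and form A in $(r,t)$ for fixed $s$. It is thus locally universal, although it is not separable with respect to any block.

## 4. Special Cases

### 4.1. Multilinear functions

For multilinear functions, the additive and multiplicative hypotheses of the literature can be combined, but not weakened further.

**Corollary 1.** A polynomial $V(r,s)$ of degree at most one in each scalar variable is locally universal if and only if

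$$V=a(r)b(s)+g(s)\qquad\text{or}\qquad V=a(r)b(s)+g(r)$$

for some polynomials $a,b,g$.

*Proof.* These functions have form A or B. Conversely, let $V=F(a(r),s)$ with polynomials $F,a$, where $a$ involves $r_i$. The degree of $V$ in $r_i$ is $\deg_aF\cdot\deg_{r_i}a$, so $F$ is affine in $a$. Form B is symmetric. ∎

### 4.2. Polynomials for which separability is necessary

Call a homogeneous polynomial *primitive* if it is not of the form $cg^k$ with $c\in\mathbb R$, $g$ a real polynomial and $k\ge2$. In particular, a primitive polynomial is nonzero.

**Corollary 2.** Let $f(r,s,t)$ be a polynomial of degree $d\geq2$, with homogeneous part $f_d$ of degree $d$. Assume that $f_d(r,0,0)$, $f_d(0,s,0)$ and $f_d(0,0,t)$ are primitive. Then $f$ is locally universal if and only if it is separable with respect to $r$ or $s$. If $t$ is absent, only the first two assumptions are needed.

The assumptions place no restriction on the terms of degree at most $d$ that couple different blocks.

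*Proof.* Separability implies statement II of Theorem 1.

Conversely, suppose that $f$ is flat in $(r,s)$, and fix $t$. By Theorem 2 and symmetry, we may assume that $f=F(a(r),s)$ with polynomials $F,a$. For each fixed $s$, the leading form of $f$ as a polynomial in $r$ is $f_d(r,0,0)$. It also equals $c\,\hat a^{\,k}$, where $\hat a$ is the leading form of $a$, and $k,c$ are the degree and leading coefficient of $F(\cdot,s)$. Primitivity forces $k=1$, and then $c$ does not depend on $s$. Hence $\nabla_{rs}f\equiv0$.

The same argument applies to the other pairs of blocks. Statement II therefore says that $\nabla_{rs}f\equiv0$, and that $\nabla_{rt}f\equiv0$ or $\nabla_{st}f\equiv0$. This is separability with respect to $r$ or $s$. ∎

For quadratic functions it suffices to test integer points.

**Corollary 3.** Let $f$ be quadratic, and let each of $\nabla_{rr}f$, $\nabla_{ss}f$, $\nabla_{tt}f$ have rank at least 2. Then (1) holds for all finite nonempty sets of nonnegative integer vectors if and only if $f$ is separable with respect to $r$ or $s$.

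*Proof.* Sufficiency is Balas's lemma. If $f$ is separable with respect to neither block, the same is true of its homogeneous quadratic part $\hat f$. A quadratic form of rank at least 2 is primitive. By Corollary 2 and Theorem 1, (1) fails for $\hat f$ on some finite sets in the open positive orthant. By continuity, we may take their points to be rational.

Multiply these sets by a common multiple $M$ of the denominators. Since $M^{-2}f(M\,\cdot)\to\hat f$ as $M\to\infty$, (1) fails for $f$ on the resulting integer sets when $M$ is large. ∎

**Remark.** In higher degree, integer points do not suffice for Theorem 2. Let $r,s\in\mathbb R^2$, and let

$$c(r)=\tfrac12(r_1+r_2)(r_1+r_2+1)+r_1,\qquad V=c(r)^2(1+s_1+s_2)+r_1s_1.$$

On nonnegative integer vectors, Cantor's polynomial $c$ is integer-valued, injective and at least $r_1$. Hence $c(r)>c(\tilde r)$ implies $V(r,s)>V(\tilde r,s)$ for all $s\ge0$, and min-max equals max-max on all finite sets of such vectors. But the direction of $\nabla_rV$ depends on $s$, and that of $\nabla_sV$ depends on $r$. So $V$ has neither form A nor form B.

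### 4.3. Dual programs with continuous variables

We return to P and D. Say that *$k$ aggregates suffice* on a box if $V$ can be written there as

$$F(a_1(r),\dots,a_k(r),s)\qquad\text{or}\qquad F(r,b_1(s),\dots,b_k(s))$$

with differentiable functions. Near a general point, one aggregate suffices in forms A and B, and two suffice in form C. The degree of the kernel in the continuous variables determines how many may be needed.

**Corollary 4.** Let $K$ be a polynomial of total degree $d$ in $(x,u)$. Assume that

1. for each $(r,s)$ in a box $\Delta$, $K$ is concave in $x\ge0$, convex in $u\ge0$, and has a saddle point on $x,u\ge0$;
2. $z=w$ for all nonempty $\Omega_r\subset\Delta_r$ and $\Omega_s\subset\Delta_s$.

Then the following hold.

I. If $d\le1$, then $V$ is a polynomial of form A or B.

II. If $d=2$, a dense subset of $\Delta$ is covered by boxes on each of which $V$ is rational of form A, B or C. Form C occurs, even with $\nabla_{uu}K$ positive definite.

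III. For every $k\ge2$ there is such a kernel with $d=3$ for which $k-1$ aggregates suffice on no box in $\Delta$.

*Proof.* If $d\le1$, complementary slackness gives $V=K(r,0,s,0)$. Now apply (2) and Theorem 2.

If $d=2$, the saddle points $\zeta=(x,u)$ are the solutions of a system

$$v-M\zeta=c,\qquad v,\zeta\ge0,\qquad v\cdot\zeta=0,$$

where $M$ and $c$ are polynomial in $(r,s)$. A solution of minimal support uses linearly independent columns of $(I,-M)$. By Cramer's rule, $V$ therefore agrees at each point with one of finitely many rational functions. The sets on which it does so are semialgebraic and cover $\Delta$, so their interiors have dense union. Theorem 2 applies on every box in these interiors.

For an example of form C, let $r,s\in(1,2)^2$, let $x,u$ be scalars, and put

$$K=(r_1+s_1+1)x-(r_1+s_1-1)u+(r_2+s_2)(u^2-x^2).$$

The stationary point in $(x,u)$ is positive and is a saddle point, with value

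$$V=\frac{r_1+s_1}{r_2+s_2}.$$

This is form C, with $a=(r_1,r_2,1)$, $b=(-s_1,-s_2,1)$ and $\Phi(\lambda)=-\lambda_2/\lambda_1$. As in fractional programming [12], $V-\tau$ has the sign of $(r_1-\tau r_2)+(s_1-\tau s_2)$. Assumption 2 follows from Lemma 1 and the Remark after it.

For III, let $r,s\in(1,2)^k$, $x,u\in\mathbb R^k$, and

$$K=x_1+\sum_{i<k}u_i(x_{i+1}-x_i^2)+u_k\Big(1-\sum_{i\le k}(r_i+s_i)x_i\Big).$$

This is the Lagrangian for maximizing $x_1$ subject to $x\ge0$, $x_i^2\le x_{i+1}$ and $\sum_i(r_i+s_i)x_i\le1$. The program is convex, has a compact feasible set and satisfies Slater's condition. So assumption 1 holds. With $\nu_i=2^{i-1}$, the value $V$ is the positive root of

$$\sum_i(r_i+s_i)V^{\nu_i}=1.$$

For $\tau>0$, the difference $V-\tau$ has the sign of $1-\sum_ir_i\tau^{\nu_i}-\sum_is_i\tau^{\nu_i}$. Hence assumption 2 holds as before.

Both $\nabla_rV$ and $\nabla_sV$ are nonzero multiples of $(V^{\nu_1},\dots,V^{\nu_k})$. If either block is fixed and the other ranges over a box, the values of $V$ fill an interval, so these vectors span $\mathbb R^k$. If $k-1$ aggregates sufficed, the gradients with respect to the aggregated block, held fixed, would span at most $k-1$ dimensions. ∎

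We close by crediting some ideas used above. Representation (5) is a form of the implicit separability studied in economics [13]. The bordered matrix of Definition 2 is the one whose determinant, in the square case, is the rotational curvature of Phong and Stein [14]. Step 4 in the proof of Theorem 2 is a differential proof of the classical fact that a surface containing a two-parameter family of lines is a plane. Elekes and Rónyai [15] obtain special forms for polynomial and rational functions of two scalar variables from a different hypothesis, namely that they take few values on large Cartesian products.
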